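# The growth order of the angular spectrum of a polyhedral cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger showed that a convex cone with $p$ generators in $\mathbb R^d$ has $O(p^{2d-2})$ proper critical angles. We determine the true order of the largest possible number. It is $\Theta(p^{2\lfloor (d-1)/2\rfloor})$ for each fixed $d\ge4$, and it equals $2p$ for $d=3$ and $p\ge 3$. When the dimension is unrestricted, we prove their conjecture that the maximum over acute cones is $\frac12(3^p+1)-2^p$. We also show that, for large $p$, a cone that is not acute can have at least $3.004^p$ proper critical angles.

## 1. Introduction

We begin with notation. The space $\mathbb R^d$ carries its standard inner product, "ri" denotes relative interior, and $K^+=\{y:\langle y,x\rangle\ge0\ \forall x\in K\}$ is the dual of a closed convex cone $K$. The cone is *acute* if $K\subset K^+$.

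**Definition 1** ([7]). Two unit vectors $u,v\in K$, with $\sigma=\langle u,v\rangle$, form a *critical pair* of $K$ if
$$v-\sigma u\in K^+,\qquad u-\sigma v\in K^+ .$$
The pair is *proper* if $|\sigma|<1$, and $\arccos\sigma$ is then a *proper critical angle*. The set $\Omega(K)$ of these angles is the *angular spectrum* of $K$.

Critical pairs are the stationary points of the problem of maximizing the angle between two vectors of $K$. Our subject is the number
$$N(p,d)=\max\{\operatorname{card}\Omega(K):\ K\subset\mathbb R^d\text{ is generated by at most }p\text{ vectors}\}.$$
We write $N_{\rm ac}(p,d)$ for the same maximum over acute cones, and we omit $d$ when the dimension is unrestricted.

Iusem and Seeger [7, Corollaries 5, 7, 9 and Proposition 8] proved that $N(p,d)=O(p^{2d-2})$ for fixed $d$, and that
$$N(p)\le 2^{p-1}(2^p+1)-3^p,\qquad N_{\rm ac}(p)\le r_p:=\tfrac12(3^p+1)-2^p. \tag{1}$$
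They conjectured that $r_p$ is attained. Later work treats the computation of angular spectra and their size for random cones [5], angles between two cones [11], and algorithms that enumerate pairs of faces [3]. As far as we know, the order of $N(p,d)$ has not been determined before.

Section 2 collects the tools. Section 3 contains the main result:
$$N(p,d)=\Theta\big(p^{2\lfloor (d-1)/2\rfloor}\big)\qquad\text{for each fixed }d\ge4 .$$
Thus the exponent $2d-2$ drops to $d-1$ for odd $d$ and to $d-2$ for even $d$, and it cannot drop further. The upper bound comes from counting faces. The main work is the lower bound, which requires a positive proportion, depending only on $d$, of all pairs of faces to be critical in a cone with the largest possible order of faces. Section 4 shows that dimension three is an exception, with $N(p,3)=2p$ for $p\ge3$. Section 5 proves that $N_{\rm ac}(p)=r_p$ and that $N(p)$ is exponentially larger.

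## 2. Critical pairs and faces

### 2.1. Preliminary results

We write $P_V$ for the orthogonal projection onto a subspace $V$.

**Proposition 1.** *Let $(u,v)$ be a proper critical pair of $K$, and let $\Pi=\operatorname{span}\{u,v\}$. Then*
$$P_\Pi K=K\cap\Pi=\operatorname{cone}\{u,v\}.$$
*In particular, a plane contains at most one unordered proper critical pair.*

*Proof.* Let $w\in K$ and write $P_\Pi w=\alpha u+\beta v$. Then $(1-\sigma^2)\alpha=\langle w,u-\sigma v\rangle\ge0$, and similarly $\beta\ge0$. Hence $P_\Pi K\subset\operatorname{cone}\{u,v\}\subset K\cap\Pi\subset P_\Pi K$. □

For upper bounds it suffices to consider pointed cones. Indeed, let $V=K\cap(-K)$. Since $K^+\subset V^\perp$, every proper critical pair of $K$ lies in $V^\perp$. It is therefore critical for the pointed cone $K\cap V^\perp=P_{V^\perp}K$, which needs no more generators than $K$.

The next statement is Theorem 6 of [7], expressed in terms of faces.

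**Proposition 2.** *Let $(u,v)$ be a proper critical pair of a polyhedral cone $K$, and let $F,G$ be the faces with $u\in\operatorname{ri}F$ and $v\in\operatorname{ri}G$. Then $F$ and $G$ are distinct and differ from $\{0\}$ and $K$. The unordered pair $\{F,G\}$ determines $\langle u,v\rangle$.*

*Proof.* A vector of $K^+$ that is orthogonal to a relative interior point of a face is orthogonal to that face. So $v-\sigma u\perp F$ and $u-\sigma v\perp G$. As $\langle v,v-\sigma u\rangle=1-\sigma^2>0$, we have $v\notin F$, and likewise $u\notin G$. This proves the first claim.

Let $(u',v')\in\operatorname{ri}F\times\operatorname{ri}G$ be another proper critical pair, with cosine $\sigma'$. Put $a=\langle u,u'\rangle$ and $b=\langle v,v'\rangle$. The orthogonality relations give
$$\sigma a=\langle u',v\rangle=\sigma'b,\qquad \sigma'a=\langle u,v'\rangle=\sigma b,$$
so that $(\sigma-\sigma')(a+b)=0$. The vector $u-\sigma v\in K^+$ is not orthogonal to $F$, whence $0<\langle u',u-\sigma v\rangle=(1-\sigma^2)a$. Similarly $b>0$. Thus $\sigma=\sigma'$. □

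### 2.2. Separating equal angles

**Definition 2.** A proper critical pair $(u,v)$ of $K=\operatorname{cone}\{g^1,\dots,g^p\}$ is *strict* if $\sigma\ne0$ and there are index sets $J,L$ such that:

(a) each of the families $(g^i)_{i\in J}$ and $(g^i)_{i\in L}$ is linearly independent, and $u$ and $v$ are combinations of them, respectively, with positive coefficients;

(b) $\langle g^i,v-\sigma u\rangle>0$ for $i\notin J$, and $\langle g^i,u-\sigma v\rangle>0$ for $i\notin L$;

(c) the matrix $(\langle g^i,g^j\rangle)_{i\in J,\,j\in L}$ has rank one.

**Proposition 3.** *If $K$ has $n$ distinct unordered strict pairs, then $\operatorname{card}\Omega(BK)\ge n$ for some matrices $B$ arbitrarily close to the identity.*

*Proof.* Fix a strict pair. Let $P_B$ and $Q_B$ be the orthogonal projections onto the spans of $(Bg^i)_{i\in J}$ and $(Bg^i)_{i\in L}$. Criticality and (a) give $P_Iv=\sigma u$ and $Q_Iu=\sigma v$. By (c), $\sigma^2$ is a simple eigenvalue of $P_IQ_IP_I$, with eigenvector $u$.

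For $B$ near $I$, these data continue smoothly to an eigenvalue $\sigma_B^2$ and a unit eigenvector $u_B$ of $P_BQ_BP_B$. Set $v_B=Q_Bu_B/\sigma_B$. Then $\|v_B\|=1$, $\langle u_B,v_B\rangle=\sigma_B$ and $P_Bv_B=\sigma_Bu_B$. The strict inequalities in (a) and (b) persist, so $(u_B,v_B)$ is a proper critical pair of $BK$.

Differentiate along $B=I+\varepsilon E$ at $\varepsilon=0$. We have $\dot u\perp u$, and $\dot u-Eu$ belongs to $\operatorname{span}(g^i)_{i\in J}$, which is orthogonal to $v-\sigma u$. The analogous facts hold for $\dot v$. Therefore
$$\dot\sigma=\langle Eu,v-\sigma u\rangle+\langle Ev,u-\sigma v\rangle=\operatorname{tr}(E^tD),\qquad D=(v-\sigma u)u^t+(u-\sigma v)v^t .$$
The range of $D$ is $\operatorname{span}\{u,v\}$. By Proposition 1, the $n$ pairs give $n$ different matrices $D$. Choose $E$ so that the $n$ derivatives are different. The $n$ cosines are then different for small $\varepsilon\ne0$. □

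### 2.3. A quadratic model

Fix $\sigma\in\,]-1,1[$ and vectors $a_i,b_j,z_l\in\mathbb R^m$, indexed by $i\le p_1$, $j\le p_2$ and $l\le p_3$. We require $p_1,p_2\ge1$ and allow $p_3=0$. Let $\lambda$ and $\mu$ range over the standard simplices of $\mathbb R^{p_1}$ and $\mathbb R^{p_2}$, and let $x,y\in\mathbb R^{p_3}_+$. Put
$$\xi=\sum_i\lambda_ia_i+\sum_lx_lz_l,\qquad \eta=\sum_j\mu_jb_j+\sum_ly_lz_l,$$
and consider the minimization of
$$q=\langle\xi,\eta\rangle-\frac\sigma2\big(\|\xi\|^2+\|\eta\|^2\big)+\sum_i\alpha_i\lambda_i+\sum_j\beta_j\mu_j+\sum_l(\alpha_l'x_l+\beta_l'y_l), \tag{2}$$
where the coefficients $\alpha_i,\beta_j,\alpha'_l,\beta'_l$ are arbitrary real numbers.

Call a Karush–Kuhn–Tucker (KKT) point *regular* if all active sign constraints have positive multipliers and $q$ has a nonsingular Hessian on the smallest face of the feasible set containing the point. By the implicit function theorem on that face, a regular KKT point continues smoothly under a smooth perturbation of the objective.

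**Proposition 4.** *If (2) has $n$ regular KKT points, then some cone in $\mathbb R^{m+2}$ generated by $p_1+p_2+p_3$ vectors has at least $n$ proper critical angles. If $\sigma>0$ and $p_3=0$, the cone can be chosen acute.*

*Proof.* The gradient of the value of $q$ at a continued KKT point, with respect to the linear coefficients, is the point $(\lambda,\mu,x,y)$ itself. These $n$ gradients are different. After a small change of the coefficients, we may therefore assume that the $n$ values are different.

Choose unit vectors $u_0,v_0\in\mathbb R^2$ with $\langle u_0,v_0\rangle=\sigma$, and put $\kappa=(1-\sigma^2)^{-1}$. Let $K_\varepsilon\subset\mathbb R^2\times\mathbb R^m$ be generated by
$$\hat a_i=(u_0+\varepsilon^2\kappa\alpha_iv_0,\ \varepsilon a_i),\qquad \hat b_j=(v_0+\varepsilon^2\kappa\beta_ju_0,\ \varepsilon b_j),\qquad \hat z_l=\big(\varepsilon^2\kappa(\alpha'_lv_0+\beta'_lu_0),\ \varepsilon z_l\big).$$
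Set
$$\hat u=\sum\lambda_i\hat a_i+\sum x_l\hat z_l,\qquad \hat v=\sum\mu_j\hat b_j+\sum y_l\hat z_l,\qquad \Psi_\varepsilon=\frac{\langle\hat u,\hat v\rangle}{\|\hat u\|\,\|\hat v\|}.$$
A displacement $\Delta\in\mathbb R^2$ of $u_0$ changes the cosine, to first order, by $\langle\Delta,v_0-\sigma u_0\rangle$. This is $1$ for $\Delta=\kappa v_0$ and $0$ for $\Delta=u_0$. Symmetric facts hold at $v_0$. Consequently, when $\sum\lambda_i=\sum\mu_j=1$,
$$\Psi_\varepsilon=\sigma+\varepsilon^2q+O(\varepsilon^4).$$
Near each of the $n$ points, $(\Psi_\varepsilon-\sigma)/\varepsilon^2$ thus extends analytically to $\varepsilon=0$, where it equals $q$. For small $\varepsilon>0$, the function $\Psi_\varepsilon$ has $n$ KKT points with different values, all close to $\sigma$.

At one of these points, let $u,v$ be the normalizations of $\hat u,\hat v$. Since $\Psi_\varepsilon$ is homogeneous of degree zero in $(\lambda,x)$, Euler's identity shows that the multiplier of $\sum\lambda_i=1$ vanishes. Hence the partial derivatives with respect to all $\lambda_i$ and $x_l$ are nonnegative. That is,
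$$\langle\hat a_i,v-\langle u,v\rangle u\rangle\ge0,\qquad\langle\hat z_l,v-\langle u,v\rangle u\rangle\ge0 .$$
Also $\langle\hat b_j,v-\langle u,v\rangle u\rangle\to1-\sigma^2>0$ as $\varepsilon\to0$. So $v-\langle u,v\rangle u\in K_\varepsilon^+$ for small $\varepsilon$. By symmetry, $(u,v)$ is a proper critical pair.

If $p_3=0$, the inner products of the generators tend to $1$ or $\sigma$. This gives the last claim. □

## 3. Angular spectra in dimension at least four

### 3.1. Many simplices along a parabola

We need a polytope with few vertices that has many facets tangent to one parabola. Lemma 1 is a dual form of a result of Bach, Disser, Huiberts and Mosis [2, Theorem 3.6], who use the deformed products of Amenta and Ziegler [1]. The proof below, which gives the precise form we need, uses the folding idea of Ben-Tal and Nemirovski [4] and of Kaibel and Pashkovich [8].

**Lemma 1.** *Let $k,n\ge1$. There are $k(n+1)$ points $(r_i,w_i,h_i)\in\mathbb R\times\mathbb R^{2k-2}\times\mathbb R$ and a set $T$ of $n^k$ real numbers with the following property. For each $c\in T$ there are a vector $\zeta_c\in\mathbb R^{2k-2}$ and a set $I_c$ of $2k$ indices such that:*

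*(i) $h_i-2cr_i-\langle\zeta_c,w_i\rangle\ge-c^2$ for all $i$, with equality exactly for $i\in I_c$;*

*(ii) the points $(r_i,w_i)$, $i\in I_c$, are the vertices of a simplex in $\mathbb R^{2k-1}$ having $(c,0)$ in its interior.*

*Proof.* We work in the $(2k+1)$-dimensional space of polynomials
$$f=f_0+\sum_{j=1}^k(f_j't_j+f_j''t_j^2).$$
Let $\varphi_j(t)=\operatorname{dist}(t,2n^{j-1}\mathbb Z)$. This function has slopes $\pm1$, and its break points are the multiples of $n^{j-1}$. With the convention $t_0=\frac12$, define $k(n+1)$ polynomials by
$$g_{j,s}=(t_j-s)^2-(t_{j-1}-\varphi_j(s))^2,\qquad 1\le j\le k,\quad s\in\{0,n^{j-1},2n^{j-1},\dots,n^j\}.$$

Let $T=\{\frac12,\frac32,\dots,n^k-\frac12\}$. For $c\in T$, put $c_k=c$ and $c_{j-1}=\varphi_j(c_j)$. Each $c_j$ lies in $(\mathbb Z+\frac12)\cap[0,n^j]$. In particular $c_0=\frac12$. Since $\varphi_j$ is 1-Lipschitz,
$$g_{j,s}(c_1,\dots,c_k)=(c_j-s)^2-(\varphi_j(c_j)-\varphi_j(s))^2\ge0. \tag{3}$$
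Equality holds exactly when $s$ is one of the two break points $s_j<c_j<s_j'$ adjacent to $c_j$. Let $I_c$ index these $2k$ polynomials.

They are linearly independent. To see this, take the largest $j$ occurring in a linear relation and compare the coefficients of $t_j$ and $t_j^2$.

Write $c_j=\theta_js_j+(1-\theta_j)s'_j$ with $0<\theta_j<1$. As $\varphi_j$ is an affine isometry on $[s_j,s_j']$,
$$\theta_jg_{j,s_j}+(1-\theta_j)g_{j,s'_j}=(t_j-c_j)^2-(t_{j-1}-c_{j-1})^2 .$$
Summing over $j$ shows that $(t_k-c)^2/k$ is a convex combination of the $2k$ polynomials with positive coefficients.

Now use the linear coordinates
$$H=\sum_{j=1}^kjf_j'',\qquad r=-\tfrac k2f_k',\qquad w=(f_1',f_1'',\dots,f'_{k-1},f''_{k-1}),\qquad h=kf_0 .$$
Every $g_{j,s}$ has $H=1$. We take its other coordinates as $(r_i,w_i,h_i)$. For a suitable vector $\zeta_c$,
$$kf(c_1,\dots,c_k)=h-2cr+c^2H-\langle\zeta_c,w\rangle ,$$
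so (3) gives (i).

On the kernel of this functional, $(H,r,w)$ are linear coordinates. Hence the points $(r_i,w_i)$, $i\in I_c$, are affinely independent. Finally, $(t_k-c)^2/k$ has $(H,r,w)=(1,c,0)$, which gives (ii). □

### 3.2. The order of growth

**Theorem 1.** *Let $d\ge4$, $k=\lfloor(d-1)/2\rfloor$ and $p\ge4k$. Then*
$$\Big(\Big\lfloor\frac p{2k}\Big\rfloor-1\Big)^{2k}\ \le\ N(p,d)\ \le\ 2^{2d-1}\binom pk^2 . \tag{4}$$
*If $d$ is even, the lower bound also holds for $N_{\rm ac}(p,d)$.*

*Proof. Upper bound.* A pointed cone with a proper critical pair is a cone over a polytope of dimension $\nu$, $1\le\nu\le d-1$, with $p'\le p$ vertices. Let $f$ be the number of nonempty proper faces of this polytope.

McMullen's Upper Bound Theorem [9] says that, in each dimension, it has at most as many faces as the cyclic $\nu$-polytope with $p'$ vertices. The latter is simplicial, and its number of facets is (see [12])
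$$\binom{p'-\lceil\nu/2\rceil}{\lfloor\nu/2\rfloor}+\binom{p'-\lfloor\nu/2\rfloor-1}{\lceil\nu/2\rceil-1}\le2\binom pk .$$
Each facet has fewer than $2^{\nu}$ nonempty faces, so $f\le2^d\binom pk$. Proposition 2 bounds $\operatorname{card}\Omega(K)$ by $\binom f2$, as required.

*Lower bound: the common scheme.* Apply Lemma 1 with $n=\lfloor p/(2k)\rfloor-1$. We use the model (2) with
$$m=d-2,\qquad p_1=p_2=k(n+1),\qquad p_3=0,\qquad \alpha_i=\beta_i=\gamma h_i,$$
where $\gamma>0$. The vectors $a_i$ and $b_i$ will be images of $(r_i,w_i)$ under two injective linear maps.

For each $(c,c')\in T^2$ we shall find
$$\xi\in\operatorname{ri}\operatorname{conv}\{a_i:i\in I_c\},\qquad\eta\in\operatorname{ri}\operatorname{conv}\{b_i:i\in I_{c'}\} \tag{5}$$
such that, for all $i$,
$$\langle a_i,\sigma\xi-\eta\rangle=\gamma\big(2cr_i+\langle\zeta_c,w_i\rangle\big),\qquad\langle b_i,\sigma\eta-\xi\rangle=\gamma\big(2c'r_i+\langle\zeta_{c'},w_i\rangle\big). \tag{6}$$
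Let $\lambda,\mu$ be the barycentric coordinates of $\xi,\eta$ in (5). Then (6) gives
$$\frac{\partial q}{\partial\lambda_i}=\gamma\big(h_i-2cr_i-\langle\zeta_c,w_i\rangle\big).$$
By Lemma 1(i), this is minimal exactly on $I_c$, the support of $\lambda$. The same applies to $\mu$. So $(\lambda,\mu)$ is a KKT point with positive multipliers.

The set $I_c$ determines the affine function in (i), and hence determines $c$. The $n^{2k}$ points obtained in this way are therefore distinct. Once their regularity is checked, Proposition 4 gives a cone with $2k(n+1)\le p$ generators and at least $n^{2k}$ proper critical angles.

*Even dimension, $d=2k+2$.* Take $\sigma=\frac12$ and $\gamma=\frac14$. For a large number $R$, put
$$a_i=(r_i,0,Rw_i),\qquad b_i=(0,r_i,Rw_i)\qquad\text{in }\ \mathbb R\times\mathbb R\times\mathbb R^{2k-2}.$$
Let $\xi=(c,0,\xi')$ and $\eta=(0,c',\eta')$, where
$$\tfrac12\xi'-\eta'=\frac{\zeta_c}{4R},\qquad\tfrac12\eta'-\xi'=\frac{\zeta_{c'}}{4R}.$$
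This system has a unique solution, and (6) holds. The $(r,w)$-coordinates of $\xi$ are $(c,\xi'/R)$, which tend to $(c,0)$ as $R\to\infty$. Those of $\eta$ tend to $(c',0)$. By Lemma 1(ii), a single large $R$ gives (5) for all $(c,c')$.

On the corresponding face, $(\xi_1,\eta_2,\xi',\eta')$ are affine coordinates. In them the Hessian of $q$ is
$$-\sigma I_2\ \oplus\ \begin{pmatrix}-\sigma I&I\\I&-\sigma I\end{pmatrix},$$
which is nonsingular. Since $\sigma>0$ and $p_3=0$, the resulting cone is acute.

*Odd dimension, $d=2k+1$.* Now $m=2k-1\ge3$. Take $\sigma=-\frac12$ and $\gamma=\frac34$. Let $e_1,e_2\in\mathbb R^m$ be orthonormal, and let $E_1,E_2$ be linear isometries of $\mathbb R^{2k-2}$ onto $e_1^\perp$ and $e_2^\perp$. Put
$$a_i=r_ie_1+RE_1w_i,\qquad b_i=r_ie_2+RE_2w_i .$$
Define $\xi,\eta$ by the nonsingular system
$$\sigma\xi-\eta=\gamma(2ce_1+R^{-1}E_1\zeta_c),\qquad\sigma\eta-\xi=\gamma(2c'e_2+R^{-1}E_2\zeta_{c'}).$$
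Then (6) holds. As $R\to\infty$,
$$\xi\to ce_1-2c'e_2,\qquad\eta\to c'e_2-2ce_1 .$$
The $(r,w)$-coordinates of $\xi$ are $(\langle\xi,e_1\rangle,R^{-1}E_1^t\xi)$, which tend to $(c,0)$. Those of $\eta$ tend to $(c',0)$. Again (5) holds for large $R$.

This time $(\xi,\eta)\in\mathbb R^m\times\mathbb R^m$ are affine coordinates on the face. The Hessian is $\begin{pmatrix}-\sigma I&I\\I&-\sigma I\end{pmatrix}$, which is nonsingular. □

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\Big(\frac p{6k}\Big)^{2k}\le N(p,d)\le\Big(\frac{31p}k\Big)^{2k}.$$
*In particular, $N(p,d)=\Theta(p^{2\lfloor(d-1)/2\rfloor})$ for each fixed $d\ge4$, and $N_{\rm ac}(p,d)=\Theta(p^{d-2})$ for each fixed even $d\ge4$.*

*Proof.* In (4), use $\lfloor t\rfloor-1\ge t/3$ for $t\ge2$, together with $d\le2k+2$ and $\binom pk\le(ep/k)^k$. □

*Remark 1.* The spectra of $K$ and $K^+$ have the same cardinality [7, Theorem 3]. Hence the estimates for $N(p,d)$ also describe cones defined by $p$ linear inequalities.

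*Remark 2.* For $d=4$, the construction resembles Lenz's configuration of points on two orthogonal circles, which is familiar from the counting of diameters and double normals (cf. [10]). In higher dimension, the two families of generators share the auxiliary directions $w$. This is why the square of the order of the number of faces can be reached without doubling the dimension.

## 4. Angular spectra in dimension three

The construction above needs two orthogonal directions in $\mathbb R^{d-2}$. For $d=3$ these are not available, and the growth is linear.

**Theorem 2.** *For every $p\ge3$, one has $N(p,3)=N_{\rm ac}(p,3)=2p$.*

*Proof. Upper bound.* We may assume that $K$ is pointed. If $\dim K\le2$, Proposition 1 allows at most one proper critical angle. So let $K$ be a cone over a convex polygon with $p'\le p$ vertices. By Proposition 1, the plane of a proper critical pair cuts the polygon in a chord whose endpoints represent the pair.

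Any two of these chords meet. Indeed, let their planes be $\Pi\ne\Pi'$, with $\Pi\cap\Pi'=\mathbb Re$ and $\|e\|=1$. Choose $w\in K\cap\Pi$ with $\langle w,e\rangle\ne0$. Both projections map $K$ into itself, so
$$\langle w,e\rangle e=\lim_{j\to\infty}(P_\Pi P_{\Pi'})^jw\in K\cap\Pi\cap\Pi'.$$

We conclude with a standard counting argument for pairwise intersecting chords (cf. [6]). Label the vertices and open edges of the polygon cyclically by $\mathbb Z_{2p'}$, and choose one chord for each proper critical angle. By Proposition 2, each chord has two different endpoint labels $i,j$, and different chords have different sets $\{i,j\}$.

Suppose that two of these sets satisfy $i+j\equiv i'+j'$. The reflection $t\mapsto i+j-t$ preserves each of the two open arcs of labels between $i$ and $j$. Hence both endpoints of the second chord lie in the same open boundary arc determined by the first chord. If this arc lies in the line of the first chord, the two planes coincide, contrary to Proposition 1. Otherwise it lies strictly on one side of that line, and the chords are disjoint, which is also impossible. So the residues $i+j$ are all different, and there are at most $2p'$ chords.

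*Lower bound.* Choose $0=\phi_1<\dots<\phi_{p-1}=\arccos\frac13$, and put
$$g^0=(0,0,1),\qquad g^i=\big(\tfrac{\sqrt3}2\cos\phi_i,\ \tfrac{\sqrt3}2\sin\phi_i,\ \tfrac12\big)\quad(1\le i\le p-1).$$
In this cyclic order, these unit vectors span the extreme rays of a cone. Distinct generators have inner products in $[\frac12,1[$. The value $\frac12$ occurs for the $p$ index pairs $\{0,i\}$ and $\{1,p-1\}$.

For each such pair $\{a,b\}$, the number $\langle g^i,g^b-\frac12g^a\rangle$ vanishes for $i=a$ and is positive otherwise. The same holds with $a,b$ exchanged. So $(g^a,g^b)$ is a strict pair.

Next let $(a;b,c)$ be one of the $p$ triples
$$(0;i,i+1)\ \ (1\le i\le p-2),\qquad(1;0,p-1),\qquad(p-1;0,1).$$
Take $u=g^a$ and $v=(g^b+g^c)/\|g^b+g^c\|$. Then $v-\sigma u$ is a positive multiple of $g^b+g^c-g^a$. This vector is orthogonal to $g^a$ and has positive inner product with every other generator.

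The vector $u-\sigma v$ is orthogonal to the adjacent generators $g^b,g^c$, and has positive inner product with $g^a$. It is thus an inner normal of their facet, and has positive inner product with every generator outside that facet. So $(u,v)$ is strict as well.

Proposition 3 now gives a cone with $2p$ proper critical angles. It is acute, because positive inner products remain positive under a small perturbation. □

## 5. Angular spectra in unrestricted dimension

### 5.1. Acute cones

Iusem and Seeger [7, Section 4.4] reported a cone with a critical pair for each pair of disjoint nonempty index sets, and suggested that a perturbation should separate the angles. Proposition 3 provides such a perturbation.

**Theorem 3.** *For every $p\ge2$, one has $N_{\rm ac}(p)=r_p$. The maximum is attained by a simplicial cone in $\mathbb R^p$.*

*Proof.* The upper bound is in (1). Choose a basis $g^1,\dots,g^p$ of $\mathbb R^p$ with $\|g^i\|^2=2$ and $\langle g^i,g^j\rangle=1$ for $i\ne j$.

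Let $J,L$ be disjoint nonempty index sets of sizes $j,l$. Let $u,v$ be the normalizations of $\hat u=\sum_{i\in J}g^i$ and $\hat v=\sum_{i\in L}g^i$. Since $\|\hat u\|^2=j(j+1)$ and $\langle\hat u,\hat v\rangle=jl$, the vector $v-\sigma u$ is a positive multiple of $\hat v-\frac l{j+1}\hat u$. The inner product of the latter with $g^i$ is zero for $i\in J$ and at least $l/(j+1)$ otherwise. A symmetric statement holds for $u-\sigma v$. The matrix in Definition 2(c) has all entries equal to $1$, so $(u,v)$ is strict.

There are $r_p$ unordered pairs $\{J,L\}$. Proposition 3 completes the proof, since the perturbed cone is still acute and simplicial. □

### 5.2. Cones that are not acute

One might expect $r_p$, which is less than $3^p$, to be the maximum for all cones. This fails by an exponential factor.

**Theorem 4.** *For all $n\ge2$ and $\nu\ge1$,*
$$N\big((n+4)\nu+2\big)\ge(n\,3^{n-1})^\nu .$$
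*Consequently, $N(p)\ge3.004^p$ for all sufficiently large $p$.*

*Proof.* Let $\Lambda$ be an $n\times2$ matrix whose rows $\ell_1,\dots,\ell_n$ are distinct unit vectors. Choose $\gamma\in\,]0,1[$ with $\langle\ell_i,\ell_j\rangle<1-\gamma$ for $i\ne j$. For small $\delta>0$, put
$$\sigma=-\frac{1-\delta}{1+\delta},\qquad R=\sqrt{\gamma/\delta}.$$
The quadratic part of (2) is then a positive multiple of $\frac12\|\xi+\eta\|^2-\frac\delta2\|\xi-\eta\|^2$.

For $x,y\in\mathbb R^n_+$ and, for the moment, unconstrained $t,t'\in\mathbb R^2$, let
$$\xi=(x+\Lambda t,\ Rt),\qquad\eta=(y+\Lambda t',\ -Rt').$$
Write $\tau=t+t'$ and $\theta=R(t-t')$. With a suitable linear part, and up to a positive factor and an additive constant, the objective is
$$Q=\tfrac12\|x+y+\Lambda\tau-\mathbf 1\|^2+\tfrac12\|\theta\|^2-\tfrac\gamma2\|\tau\|^2-\tfrac\delta2\|W\|^2,\qquad W=x-y+R^{-1}\Lambda\theta .$$

Fix an index $j$ and impose $x_j=y_j=0$. For every $i\ne j$, select one of three options:

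1. $x_i>0=y_i$;
2. $y_i>0=x_i$;
3. $x_i>0$ and $y_i>0$.

On the resulting face, use as coordinates $\tau$, $\theta$, the sums $S_i=x_i+y_i$ for $i\ne j$, and the $W_i$ for the indices with option 3. Then
$$Q=Q_\delta(S,\tau,\theta)-\tfrac\delta2\sum_{\text{option 3}}W_i^2,$$
and, as $\delta\to0$, the coefficients of $Q_\delta$ tend to those of
$$Q_0=\tfrac12\sum_{i\ne j}\big(S_i+\langle\ell_i,\tau\rangle-1\big)^2+\tfrac12\big(\langle\ell_j,\tau\rangle-1\big)^2+\tfrac12\|\theta\|^2-\tfrac\gamma2\|\tau\|^2 .$$
The Hessian of $Q_0$ is nonsingular, because $\ell_j\ell_j^t-\gamma I$ is. Its stationary point is
$$\theta=0,\qquad\tau=\frac{\ell_j}{1-\gamma},\qquad S_i=1-\frac{\langle\ell_i,\ell_j\rangle}{1-\gamma}>0 .$$

For small $\delta$, therefore, $Q$ has a nondegenerate stationary point on the affine hull of the face, with $(S,\tau,\theta)$ close to these values. Under option 3 we have $W_i=0$, so $x_i$ and $y_i$ both tend to $S_i/2$. Hence the point lies in the relative interior of the face.

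It remains to check the multipliers. Those of $x_j$ and $y_j$ tend to $\gamma/(1-\gamma)>0$. Under option 1, the multiplier of $y_i$ is
$$\frac{\partial Q}{\partial y_i}=\frac{\partial Q}{\partial y_i}-\frac{\partial Q}{\partial x_i}=2\delta W_i,$$
which is positive because $W_i\to S_i>0$. Option 2 is symmetric. We have found $n3^{n-1}$ regular KKT points.

The sum of $\nu$ copies of this problem, placed in mutually orthogonal subspaces, has $(n3^{n-1})^\nu$ regular KKT points. Confine each of its two free variables $t,t'\in\mathbb R^{2\nu}$ to a simplex that contains all their values at these points in its interior. In barycentric coordinates, this is a problem of the form (2) with $p_1=p_2=2\nu+1$ and $p_3=n\nu$. The $z_l$ are the coordinate vectors multiplying $x$ and $y$. Proposition 4 gives the first assertion.

For $n=486$ we have $(n3^{n-1})^{1/(n+4)}=3\cdot2^{1/490}>3.004$. As $N(p)$ is nondecreasing, the second assertion follows. □

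## 6. By way of conclusion

Theorems 1 and 2 determine the order of $N(p,d)$ in every fixed dimension $d\ge3$. Three questions are not settled here.

- For $d\ge4$, the leading constants in (4) do not match.
- For acute cones in odd dimension $d\ge5$, Theorem 1, applied in dimensions $d-1$ and $d$, only places the order between $p^{d-3}$ and $p^{d-1}$.
- For arbitrary cones in unrestricted dimension, Theorem 4 and (1) only place the exponential growth rate of $N(p)$ between $3.004$ and $4$.

## References

1. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. 223 (1999), 57–90.
2. Bach, E., Disser, Y., Huiberts, S., Mosis, N.: An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.
3. Barbarino, G., Gillis, N., Sossa, D.: Computing the least cone-constrained singular value of matrices. arXiv:2504.04069.
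4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26 (2001), 193–205.
5. Gourion, D., Seeger, A.: Critical angles in polyhedral convex cones: numerical and statistical considerations. Math. Program. 123 (2010), 173–198.
6. Hopf, H., Pannwitz, E.: Aufgabe Nr. 167. Jahresber. Deutsch. Math.-Verein. 43 (1934), 114.
7. Iusem, A., Seeger, A.: Searching for critical angles in a convex cone. Math. Program. 120 (2009), 3–25.
8. Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. In: Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 6655, Springer, 2011, 287–300.
9. McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika 17 (1970), 179–184.
10. Pach, J., Swanepoel, K.J.: Double-normal pairs in space. Mathematika 61 (2015), 259–272.
11. Seeger, A., Sossa, D.: Critical angles between two convex cones I. General theory. TOP 24 (2016), 44–65.
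12. Ziegler, G.M.: *Lectures on Polytopes*. Springer, New York, 1995.
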